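# How many candidates survive the bounds on the adjoint variable?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinite-horizon control problem with $n$ states, bounds on the adjoint variable are expected to supply the $n$ boundary conditions that the maximum principle lacks. We show that they may supply only one. Consider the Vidale–Wolfe dynamics with $n\ge2$ products and any discount rate $\rho>0$. For an open set of profit functions, increasing in the state and strictly concave in the control, every initial state in an open set has an $(n-1)$-parameter family of extremals with positive bounded adjoint. Conversely, a compact forward-invariant family of extremals near which the Hamiltonian is $C^\infty$ has Hausdorff dimension at most $n+\mathrm{ent}/\rho$, where $\mathrm{ent}$ is its topological entropy. This bound is attained for each integer value of $\mathrm{ent}/\rho$ up to $n/2$.

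*JEL classification:* C61; C62

*Keywords:* Infinite-horizon optimal control; Transversality conditions; Indeterminacy; Topological entropy

## 1. Introduction

On an infinite horizon, the maximum principle leaves the initial value of the adjoint variable undetermined. Weber (2006) strengthens the transversality condition of Arrow and Kurz (1970) to positivity and explicit bounds for the current-value adjoint. In his one-dimensional advertising example, only the paths leading to the turnpike respect these bounds, and he suggests using them in general to set up a search over initial adjoint values. We ask how many initial values can survive this test.

The usual answer rests on a count by Kurz (1968). The eigenvalues at a steady state come in pairs $\lambda,\rho-\lambda$, so its stable manifold has dimension at most $n$. One therefore expects a typical initial state to have a discrete set of candidates, perhaps more than one if the problem is not concave (Skiba, 1978).

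This expectation fails for every $n\ge2$, under Weber's hypotheses and with $n$ independent copies of his advertising dynamics. For an open set of profit functions, the candidates fill a hypersurface of the $2n$-dimensional state–adjoint space (Proposition 5). For a particular profit function and initial state, an open set of initial adjoint values survives (Proposition 7). We also find what replaces Kurz's count: where the Hamiltonian is smooth, each dimension beyond $n$ requires at least $\rho$ units of topological entropy (Proposition 6).

The closest earlier work concerns conformally symplectic flows, which include discounted Hamiltonian systems (Marò and Sorrentino, 2017). Arnaud and Fejoz (2024) use Yomdin's theory to bound from below the entropy of a smooth closed invariant submanifold on which the symplectic form does not vanish. We take that idea from them. Our bound applies to arbitrary compact forward-invariant sets, including fractal ones. Invariant hypersurfaces are known in symplectic manifolds built from Anosov flows (Mitsumatsu, 1995), and Hozoori (2024) studies their persistence; see also Huang (2020). A control problem requires the phase space $\mathbb R^{2n}$ and a Hamiltonian convex in the adjoint variable, which those constructions do not provide. Finally, Boldrin and Montrucchio (1986) choose payoffs so as to make *optimal* paths chaotic. Their problems are concave, so no false candidates arise.

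## 2. Statement of the problem

For $\rho>0$ and $x_0\in X\subset\mathbb R^n$, consider

$$
\text{(P):}\qquad \text{maximize}\quad V(x,u)=\int_0^\infty e^{-\rho t}h(x,u)\,dt
$$

subject to $\dot x=f(x,u)=F(x)u+g(x)$, $x(0)=x_0$ and $u\in U=\prod_i[\underline u_i,\bar u_i]\subset\mathbb R^n_+$. The data are $C^1$ and $F$ is diagonal. Weber's hypotheses are as follows.

**H1.** $X$ is a nonempty compact set that no admissible trajectory leaves.

**H2.** The diagonal entries of $F$ are positive on $X$.

**H3.** All components of $h_x$ are positive.

**H4.** Each $h(x,\cdot)$ is strictly concave.

**H5.** $h<0$ whenever some $u_i=\bar u_i$, while $\max_u h(x,u)\ge0$ on $X$.

Put $H(x,\psi)=\max_{u\in U}\{h(x,u)+\langle\psi,f(x,u)\rangle\}$. The maximizer is unique by H4, and the normal maximum principle reads

$$
\dot x=H_\psi,\qquad \dot\psi=\rho\psi-H_x. \tag{1}
$$

A *candidate* is a solution of (1) on $\mathbb R_+$ with $x\in X$ and with $\psi$ positive and bounded. Let $C$ be the set of initial points of candidates. For $\Lambda\subset\mathbb R^{2n}$ write $\Lambda(x_0)=\{\psi_0:(x_0,\psi_0)\in\Lambda\}$. Since $\frac d{dt}(e^{-\rho t}H)=-\rho e^{-\rho t}h$ along (1), Weber's formula

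$$
V=H(x_0,\psi_0)/\rho \tag{2}
$$

gives the payoff of every bounded solution, optimal or not.

Let $\Phi_t$ be the flow of (1). Throughout, "smooth" means $C^\infty$. A nonempty compact set $\Lambda\subset X\times\mathbb R^n$ is *regular* if $H$ is smooth near $\Lambda$ and $\Phi_t(\Lambda)\subset\Lambda$ for $t\ge0$. The topological entropy of $\Phi_1|_\Lambda$ is denoted by $\mathrm{ent}(\Lambda)$.

Set $\omega=\sum dx_i\wedge d\psi_i$ and $\alpha=dH-\rho\langle\psi,dx\rangle$. Contracting $\omega$ with the vector field (1) gives $\alpha$, and $d\alpha=\rho\omega$. By Cartan's formula, at the points of a regular set,

$$
\Phi_t^*\alpha=e^{\rho t}\alpha,\qquad \Phi_t^*\omega=e^{\rho t}\omega. \tag{3}
$$

Our examples all use the dynamics of Vidale and Wolfe (1957),

$$
\dot x_i=(1-x_i)u_i-\beta x_i,\qquad U=[0,\bar u]^n,\qquad X=\Big[0,\frac{\bar u}{\beta+\bar u}\Big]^n, \tag{4}
$$

with arbitrary fixed $\beta,\bar u>0$. Let $\mathcal A$ be the set of $h\in C^2(X\times U)$ such that $h_x>0$, $h_{uu}$ is negative definite, $h(x,0)>0$, and $h<0$ whenever some $u_i=\bar u$. This set is open in $C^2$, and H1–H5 hold for each of its elements.

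**Remark 1.** For (4), the adjoint equation is $\dot\psi_i=(\rho+\beta+u_i)\psi_i-h_{x_i}$. Every candidate therefore satisfies

$$
\psi_i(t)=\int_t^\infty e^{-\int_t^s(\rho+\beta+u_i)}\,h_{x_i}(x(s),u(s))\,ds,
$$

which is the Cauchy-type formula surveyed by Aseev and Veliov (2019). It also satisfies the conditions of Arrow and Kurz (1970) and Michel (1982). If its control is interior, then $\psi_i=-h_{u_i}/F_{ii}$, and this lies below the explicit bound in Weber's Corollary 1. None of these conditions removes any of the candidates constructed below.

## 3. Auxiliary constructions

We first show how to place a Hamiltonian that is convex in $\psi$ inside problem (P). Fix a smooth function $\Gamma$ that vanishes on $(-\infty,0]$ and has $\Gamma',\Gamma''>0$ on $(0,\infty)$. A smooth function on $N\times\mathbb R^k$, with $N$ a manifold, is called *Tonelli* if, in the second variable, its Hessian is positive definite and its growth is superlinear.

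**Proposition 1.** *Let $Z\subset N\times\mathbb R^k$ be compact with convex sections $Z(x)$. Let $G$ be smooth near $Z$, with positive definite Hessian in the second variable on $Z$. Then $G$ agrees near $Z$ with a Tonelli function.*

**Proof.** By a partition of unity on $N$, it suffices to work near one point $x$. If $Z(x)$ is empty, use $|\psi|^2$. Otherwise take a cutoff $\kappa(\psi)$ equal to $1$ on an open neighborhood $O$ of $Z(x)$, with compact support in the region where the Hessian of $G(x,\cdot)$ is positive definite. Choose finitely many closed balls $\{|\psi-\psi_j|\le R_j\}$ that contain $Z(x)$ in their interiors and whose intersection lies in $O$.

The convex function $\sum_j\Gamma(|\psi-\psi_j|^2-R_j^2)$ vanishes on this intersection and has positive definite Hessian outside it. Adding a large multiple of it to $\kappa G$ gives the required function near $x$. □

**Proposition 2.** *Let $\hat H$ be Tonelli on $\mathbb R^n\times\mathbb R^n$ and let $Z$ be compact. There are a smooth $h\in\mathcal A$ and an affine map*

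$$
x=x^\circ+\varepsilon\hat x,\qquad \psi=c_1(1,\dots,1)+\hat\psi/\varepsilon
$$

*that carries system (1) for $\hat H$, near $Z$, to system (1) for (P) with dynamics (4). On the image of $Z$, the state and the maximizing control are interior and $\psi>0$.*

**Proof.** The function $\ell(\hat x,v)=\min_{\hat\psi}\{\hat H-\langle\hat\psi,v\rangle\}$ is smooth, with $\ell_{vv}$ negative definite. The maximum of $\ell+\langle\hat\psi,v\rangle$ over $v$ equals $\hat H$ and is attained at $v=\hat H_{\hat\psi}$.

Let $x^\circ$ be the rest point of (4) for $u_i=\bar u/2$. For small $\varepsilon$ and all points of $Z$, the state $x$ is interior and the solution $u$ of $f(x,u)=\varepsilon\hat H_{\hat\psi}$ lies in $(\bar u/4,3\bar u/4)^n$. Define

$$
h=\ell\Big(\frac{x-x^\circ}{\varepsilon},\frac{f(x,u)}{\varepsilon}\Big)+c_1\sum_i\big(\rho x_i-f_i(x,u)\big)+c_2-c_3\sum_i\Gamma\Big(u_i-\frac{3\bar u}4\Big).
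$$

The $x_i$-derivative of the second term is $c_1(\rho+\beta+u_i)$. Choosing $c_1$, $c_2$ and $c_3$ large, in this order, gives $h\in\mathcal A$ and $\psi>0$ on the image of $Z$. Near that image the last term is inactive, so

$$
H=\hat H(\hat x,\hat\psi)+c_1\rho\sum_i x_i+c_2 .
$$

Substitution into (1) proves the claim. □

The flow of (1) expands volume, so it cannot confine an open set. We will confine an open set in $n-1$ of the degrees of freedom by using the last state variable as a memory.

Split the state as $(\xi,y)$ and the adjoint as $(\eta,\zeta)$, where $y,\zeta$ are scalars and $\xi$ may include an angle. Let $G$ and $b$ be smooth functions of $(\xi,\eta,y)$ on an open set $\mathcal O$ with convex $\eta$-sections, and let $G_{\eta\eta}$ be positive definite. Denote by $\Omega$ the interior of $\{G_y=0\}$ and by $\phi_t$ the flow of

$$
\dot\xi=G_\eta,\qquad\dot\eta=\rho\eta-G_\xi,\qquad\dot y=b. \tag{5}
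$$

A *trap* is a nonempty compact forward-invariant set $D\subset\Omega$ with two properties. First, $\phi_T(D)\subset\operatorname{int}D$ for some $T>0$. Second, there are constants $c$ and $0<a<a'$ such that, along every orbit in $D$,

$$
\Big\|\frac{\partial(\xi,\eta)(t)}{\partial(\xi,\eta)(0)}\Big\|\le ce^{at},\qquad\int_0^tb_y\le c-a't\qquad(t\ge0). \tag{6}
$$

**Proposition 3.** *For every $n\ge2$ and $\rho>0$, some pair $(G,b)$ has a trap.*

The planar construction resembles the geometric Lorenz flow (Guckenheimer and Williams, 1979). The construction for $n\ge3$ adapts the winding of Smale's (1967) solenoid.

**Proof for $n=2$.** Multiplying $G$, $b$ and $\rho$ by the same positive constant only rescales time, so it suffices to treat one small $\rho$.

*Step 1: the system.* Choose smooth functions as follows.

- A well $W_0$, with $W_0=6$ on $[0,1]$, $W_0'<0$ on $(1,3)$, $W_0=0$ on $[3,9]$, $W_0'>0$ on $(9,\infty)$, and $W_0\to\infty$.
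- A barrier $W_1$, with $W_1=0$ on $[0,5]$, $W_1'>0$ on $(5,6)$, $W_1(6)=4$, $W_1'<0$ on $(6,7)$, and $W_1=2$ on $[7,\infty)$.
- A nondecreasing switch $\chi(y)$, equal to $0$ for $y\le1/3$ and to $1$ for $y\ge2/3$.
- Nonincreasing functions $Y_0(\xi)$ and $Y_1(\xi)$ with values in $[0,1]$, which fall from $1$ to $0$ on $[5-\delta,5]$ and $[7,7+\delta]$, respectively. Here $\delta=1/(8\max\chi')$.

Put $Y=(1-\chi)Y_0+\chi Y_1$ and

$$
G=\tfrac12v^2+W_0(\xi),\qquad v=\eta+\chi(y)W_1'(\xi)/\rho,\qquad b=\mu\,\kappa(\xi)(Y-y), \tag{7}
$$

where the cutoff $\kappa\ge0$ equals $0$ for $\xi\le1/2$ and $1$ for $\xi\ge1$. Let $a=2+\max_{\{W_0\le6\}}(|W_0''|+|W_1''|)$ and fix $\mu>\max\{8,2a\}$.

On the open set $\Omega_0=\{\xi\notin[5,7]\}\cup\{y\notin[1/3,2/3]\}\subset\Omega$, system (5) becomes

$$
\dot\xi=v,\qquad\dot v=\rho v-W_0'(\xi)-\chi(y)W_1'(\xi),\qquad\dot y=b. \tag{8}
$$

Thus the barrier is present when $y$ is near $1$ and absent when $y$ is near $0$. System (8) also makes sense for $\rho=0$. Let $E=v^2/2+W_0+W_1$, define $\xi_*\in(6,7)$ by $W_1(\xi_*)=3$, and set

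$$
D_0=\{1\le\xi\le\xi_*,\ |y-1|\le1/4,\ E\le5\}.
$$

*Step 2: an excursion for $\rho=0$.* While $\xi\le7$ and $|y-1|\le1/4$, the energy $E$ is constant and $|y-1|$ does not increase. Suppose an orbit arrives at $\xi=7$ with $v>0$, $|y-1|\le1/4$ and $3\le E<7$. Its speed then lies between $1$ and $4$, and $y$ remains in $[0,5/4]$.

The orbit spends at least time $1/4$ in $[8,9]$, after which $y<1/4$. It is reflected by the outer wall and recrosses $[5,7]$ at constant speed, still with $y<1/4$. It then spends at least time $1/4$ in $[3,4]$ and reaches $\xi=3$ with $|y-1|<1/4$. The value of $E$ has fallen by $2$, so the orbit is now in $\operatorname{int}D_0$. It has not left $\Omega_0$.

The excursion lasts longer than one unit of time. Along it, $Y_y$ can be nonzero only during the outward crossing of $[7,7+\delta]$ and the inward crossing of $[5-\delta,5]$. Hence $\int Y_y\le2\delta\max\chi'=1/4$.

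*Step 3: return to $D_0$.* We claim that every point of $D_0$ starts an arc, of some duration $T>0$, that lies in $\Omega_0\cap\{W_0<6\}$, ends in $\operatorname{int}D_0$, and satisfies $\int_0^Tb_y<-\mu T/2$.

Let $\rho=0$. If $E=5$, or if $\xi=\xi_*$ and $v\ge0$, the orbit reaches $\xi=7$ after at most one reflection, and Step 2 applies. All other points are in $\operatorname{int}D_0$ at small positive times, with $b_y=-\mu$. The conditions in the claim are open, so by compactness finitely many values of $T$ suffice, and the claim persists for small $\rho>0$.

Fix such a $\rho$, let $T_*$ be the largest of these values, and let $D$ be the union of the forward orbits from $D_0$. Concatenating the arcs shows that $D=\bigcup_{0\le t\le T_*}\phi_t(D_0)$ is compact and lies in $\Omega_0$. Every orbit in $D$ meets $\operatorname{int}D_0$ within time $T_*$, so $\phi_{T_*}(D)\subset\operatorname{int}D$. Concatenation also gives the second inequality in (6), with $a'=\mu/2$. The first holds because, on $D$, the variational equation for $(\xi,v)$ does not involve the variation of $y$ and has a matrix of norm at most $a$. □

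**Proof for $n\ge3$.** Put $m=n-2$, $\xi=(\theta,q)\in(\mathbb R/\mathbb Z)\times\mathbb R^m$ and $\eta=(p_0,p)$. Write $z=(q,p)$, $z_i=(q_i,p_i)$ and $J(q,p)=(p,-q)$. We first design functions $K,B$ of $(\theta,z,s,y)$, where $s$ is an auxiliary scalar, for the periodic system

$$
z'=J\nabla_zK-\tfrac12K_sz,\qquad s'=\tfrac12\langle z,\nabla_zK\rangle-K,\qquad y'=B. \tag{9}
$$

Here $\theta$ plays the role of time.

*Step 1: a box that is mapped into its interior.* Let $Q=\{\max_i|z_i|\le3,\ |s|\le S,\ |y|\le1\}$. We run finitely many autonomous phases in succession. Since (9) is linear in $(K,B)$, they can be fitted into one period by multiplying them by nonnegative bump functions of $\theta$ with disjoint supports in $(0,1)$.

For $i=1,\dots,m$ in turn, run phases (a)–(c). They leave $z_j$ unchanged for $j\ne i$.

(a) Take $K=-q_i$ and $B=0$ for time $10$. This adds $10$ to $p_i$. Writing $z_i=\sqrt{2I_i}\,(\sin\Theta,\cos\Theta)$, we now have $|\Theta|<1$, and so $|\Theta-y|<2$.

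(b) Let $\Theta(z_i,y)$ be the determination of the angle that satisfies $|\Theta-y|<\pi$, where one exists. It is locally independent of $y$. Take $K=(I_i-1/m)\Theta$ and $B=\Theta$ on the set $\{|\Theta-y|<5/2,\ I_i>1/(2m)\}$, and cut both off smoothly outside it. Then

$$
\Theta'=\Theta=y',\qquad I_i'=1/m-I_i,
$$

so the solutions stay in that set. Run this phase until $1\le mI_i\le1.1$ for all of them.

(c) Take $K=0$ and $B=-y$ until $|y|\le1/2$ for all solutions.

So far $K$ and $B$ do not depend on $s$, so $s$ has changed by at most a constant $c_0$ independent of $S$. Moreover $I=|z|^2/2$ lies in $[1,1.1]$. Two phases remain.

(d) Take $K=-sI^2$ and $B=0$ for time $3/8$. Then $I'=I^3$ and $s'=-sI^2$. Thus $I^{-2}$ falls by $3/4$ while $sI$ is constant. At the end $I<4$, and $|s|$ has been at least halved.

(e) Take $K=0$ and $B=-\mu y$ for time $1$, with $\mu\ge0$ to be chosen.

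For $S>c_0$, the period map sends $Q$ into its interior. The solutions stay in an open set on which $K_y=0$ and $B_y\le0$. Both facts persist when $\delta e^{-s}$ is added to $K$, for small $\delta>0$. The choice of $\delta$ is independent of $\mu$, because $K$ does not depend on $y$ in the last phase. We now have $K_s<0$ and $K_{ss}=\delta e^{-s}$.

*Step 2: convexity.* The solutions from $Q$ stay in the interior of a set $Z=\{|z|,|s|,|y|\le R\}$, with $R$ independent of $\mu$. We use the familiar device of adding a fast rotation. For a positive integer $k$, let $\mathcal R_\theta=\exp(2\pi k\theta J)$ and replace $K$ and $B$ by

$$
\pi k|z|^2+K(\theta,\mathcal R_{-\theta}z,s,y)\qquad\text{and}\qquad B(\theta,\mathcal R_{-\theta}z,s,y).
$$

This replaces $z$ by $\mathcal R_\theta z$ in each solution and leaves the period map unchanged. On $Z$, the Hessian of $K$ in $(p,s)$ is bounded uniformly in $k$, apart from the term $2\pi k\,\mathrm{Id}$ in its $p$-block, and $K_{ss}\ge\delta e^{-R}$. It is therefore positive definite for large $k$. By Proposition 1 we may alter $K$ away from $Z$ so that it is Tonelli in $(p,s)$.

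*Step 3: passage to (5).* Let $\mathcal O$ be the set of $(\xi,\eta,y)$ such that $p_0+K<0$ for some $s$. It is open and has convex $\eta$-sections. On $\mathcal O$, let $s$ be the smaller root of $p_0+K=0$. At this root $K_s<0$, so $s$ is smooth. Define

$$
G=\rho\big(s+\tfrac12\langle p,q\rangle\big),\qquad\nu=-\rho/K_s>0,\qquad b=\nu B.
$$

Differentiating $p_0+K=0$ twice along a line in $\eta$ shows that $G_{\eta\eta}$ is positive definite. Differentiating once gives

$$
G_{p_0}=\nu,\qquad G_p=\nu K_p+\tfrac\rho2q,\qquad G_q=\nu K_q+\tfrac\rho2p,\qquad G_y=\nu K_y.
$$

Where $K_y=0$, system (5) also gives $\dot G=\rho\langle\eta,\dot\xi\rangle$, that is,

$$
\dot s=-\nu K+\tfrac12\big(\langle p,\dot q\rangle-\langle q,\dot p\rangle\big).
$$

Hence, on that set, (5) is system (9) run at speed $\dot\theta=\nu$.

Let $D$ be the union of the orbits from $\{\theta=0\}\times Q$ over one period. It is compact, forward invariant and contained in $\Omega$, and its points reach $\operatorname{int}D$ within two periods. It lies in a compact subset of $\mathcal O$ that does not depend on $\mu$. So the first inequality in (6) holds, and $\nu\ge\nu_0>0$ on $D$, with $a$ and $\nu_0$ independent of $\mu$. Over each period, $\int b_y\,dt=\int B_y\,d\theta\le-\mu$. The second inequality follows with $a'=\mu\nu_0$, which exceeds $a$ for large $\mu$. □

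For the upper bound we need two results of Yomdin. Let $\|\cdot\|_r$ be the largest supremum norm of the derivatives of orders $1,\dots,r$, and let $w:[0,1]^l\to\mathbb R^k$ be $C^r$. The constants $c$ in both statements depend only on $r,l,k$.

**(Y1)** If $\|w\|_r\le A$ with $A\ge1$, the preimage of any unit ball is covered by the images of at most $cA^{l/r}$ maps $\iota:[0,1]^l\to[0,1]^l$ with $\|\iota\|_r\le1$ and $\|w\circ\iota\|_r\le1$ (Yomdin, 1987; Gromov, 1987, Section 3; see also Burguet, 2008).

**(Y2)** Let $\|w\|_r\le1$, $0<\varepsilon\le1$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Consider the points at which the $i$th singular value of $Dw$ is at most $\lambda_i$ for every $i$. Their image is covered by at most

$$
c\,\varepsilon^{-l/r}\sum_{i=0}^{\min(l,k)}\lambda_1\cdots\lambda_i\,\varepsilon^{-i}
$$

balls of radius $\varepsilon$ (Yomdin and Comte, 2004, Theorem 9.2).

The next statement is a standard consequence of (Y1). In it, $H$ and the vector field (1) are cut off outside a neighborhood of $\Lambda$, so that both are smooth with compact support.

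**Proposition 4.** *Let $\Lambda$ be regular, let $\Pi\subset\mathbb R^{2n}$ be an affine subspace of dimension $l$, and let $\gamma>\mathrm{ent}(\Lambda)$. For every large $r$ there is an integer $\tau\geq1$ such that, for $T\in\tau\mathbb N$, the set $\Lambda\cap\Pi$ is covered by the images of $O(e^{\gamma T})$ maps $\vartheta:[0,1]^l\to\Pi$ with $\|\vartheta\|_r\le1$ and $\|\Phi_T\circ\vartheta\|_r\le1$.*

**Proof.** Let $L$ be a Lipschitz constant of the vector field. Given $r$ and $\tau$, dilate the space until the derivatives of $\Phi_\tau$ of orders $2,\dots,r$ are at most $1$. Undoing the dilation at the end only reduces the norms of the charts.

If a chart $\vartheta$ satisfies the two bounds at time $j\tau$, then $\|\Phi_{(j+1)\tau}\circ\vartheta\|_r\le ce^{L\tau}$. Apply (Y1) and subdivide the cubes a bounded number of times. The part of the chart that lands in a given unit ball at time $(j+1)\tau$ is then covered by $ce^{L\tau l/r}$ charts satisfying both bounds at that time. Here $c$ depends only on $r$ and $n$.

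By induction, the points of $\Pi$ that stay within distance $1$ of a given orbit at times $0,\tau,\dots,T$ are covered by $(ce^{L\tau l/r})^{1+T/\tau}$ charts. For $\mathrm{ent}(\Lambda)<\gamma'<\gamma$, the definition of entropy shows that $O(e^{\gamma'T})$ orbits suffice for all of $\Lambda$. Choose $r$ and then $\tau$ so that $Ll/r+(\ln c)/\tau<\gamma-\gamma'$. □

## 4. The size of the candidate set

**Proposition 5 (Indeterminacy).** *Let $n\ge2$ and $\rho>0$, and let the dynamics be (4). There are nonempty open sets $\mathcal A_0\subset\mathcal A$ and $X_0\subset X$ such that the following holds for every $h\in\mathcal A_0$.*

*(i) The set $C$ contains a compact forward-invariant $C^1$ hypersurface with boundary, on which the controls are interior.*

*(ii) For every $x_0\in X_0$, the set $C(x_0)$ contains a $C^1$ manifold of dimension $n-1$. Its points give distinct admissible pairs, whose payoffs fill an interval of positive length.*

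**Proof.** Take a trap $D$ from Proposition 3 and put

$$
H^0=G+\zeta b+\tfrac M2\zeta^2.
$$

On $\Omega\times\mathbb R$, system (1) for $H^0$ contains the equation

$$
\dot\zeta=(\rho-b_y)\zeta, \tag{10}
$$

and at $\zeta=0$ it reduces to (5). Hence $D\times\{0\}$ is forward invariant.

Let $Z$ be obtained from $D\times\{0\}$ by taking convex hulls in $\eta$. It is a compact subset of $\mathcal O\times\{0\}$, and for large $M$ the Hessian of $H^0$ in $(\eta,\zeta)$ is positive definite on it. If $n\ge3$, identify the state space with an open subset of $\mathbb R^n$ through $(\theta,y)\mapsto e^y(\cos2\pi\theta,\sin2\pi\theta)$. The induced linear change of adjoint variables preserves convexity and the form of (1). Propositions 1 and 2 now give a smooth $h_0\in\mathcal A$ whose system (1) is that of $H^0$ near $Z$. We keep the coordinates $(\xi,y,\eta,\zeta)$.

Next we replace $D$ by a manifold. Let $\phi_T(D)\subset\operatorname{int}D$, let $\kappa\ge0$ be smooth with zero set $\phi_T(D)$, and put $\mathcal L=\int_0^T\kappa\circ\phi_t\,dt$. On $D$, the function $\mathcal L$ has the same zero set as $\kappa$, and $\dot{\mathcal L}=-\kappa$. For a small positive regular value $c$, a component $\Sigma$ of $D\cap\{\mathcal L\le c\}$ is thus a compact smooth manifold of dimension $2n-1$, with the field pointing strictly inward on its boundary.

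We apply Fenichel's (1971, Theorem 1) persistence theorem with time reversed. Suppose that the linearized flow grows at most like $e^{at}$ along such a manifold and expands its normal bundle at least like $e^{a't}$, where $a'>a>0$. The theorem states that every $C^1$-close vector field then has a forward-invariant $C^1$ manifold that is $C^1$-close to the given one.

The tangential bound holds for $(\xi,\eta)$ by the first inequality in (6). It then holds for $y$ by variation of constants and the second inequality. The normal bound follows from (10) and (6).

Now let $h$ be $C^2$-close to $h_0$. Near $\Sigma$ the maximizing control stays interior, and the implicit function theorem shows that the field (1) is $C^1$-close to that of $h_0$. The resulting manifold $\Sigma_h$ is compact and forward invariant, with $\psi>0$ on it. This proves (i).

Since $G_{\eta\eta}$ is positive definite, $G_\eta\ne0$ at some interior point of $\Sigma$. Take a small product neighborhood $X_0\times O$ of this point, with $O$ a ball in the $\eta$-space. Over it, $\Sigma_h$ contains the graph of a $C^1$-small function $\zeta(\xi,y,\eta)$. For fixed $x_0\in X_0$, this graph is an $(n-1)$-dimensional manifold in $C(x_0)$. The $\eta$-derivative of $H$ along it is close to $G_\eta$, so by (2) the payoff is not constant. Finally, $\psi_i=-h_{u_i}/F_{ii}$ shows that different initial adjoints give different continuous controls. □

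**Remark 2.** Being open, $\mathcal A_0$ contains polynomials. The dimensions in Proposition 5 are the largest possible. Indeed, for $h\in\mathcal A$ the field (1) is locally Lipschitz with divergence $n\rho$ almost everywhere. A bounded forward-invariant set therefore has measure zero. So $C$ is null, and $C(x_0)$ is null for almost every $x_0$.

**Proposition 6 (Dimension bound).** *Let $\Lambda$ be a regular set for a problem (P) satisfying H1 and H4.*

*(i) The Hausdorff dimension of $\Lambda$ satisfies*

$$
\dim_H\Lambda\le n+\frac{\mathrm{ent}(\Lambda)}{\rho}. \tag{11}
$$

*Consequently $\dim_H\Lambda(x_0)\le\mathrm{ent}(\Lambda)/\rho$ for almost every $x_0$.*

*(ii) For every $x_0$, the payoffs of the points of $\Lambda(x_0)$ form a set of upper box dimension at most $\mathrm{ent}(\Lambda)/\rho$. If $\mathrm{ent}(\Lambda)<\rho$, the points of $\Lambda(x_0)$ with $\dot x(0)\ne0$ form a null set in $\mathbb R^n$.*

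**Proof.** (i) We may assume $\mathrm{ent}(\Lambda)<n\rho$. Choose $d<2n$ and $\gamma$ with $\mathrm{ent}(\Lambda)<\gamma<(d-n)\rho$, and put $j=\lfloor d\rfloor$. Apply Proposition 4 with $\Pi=\mathbb R^{2n}$.

Let $A$ be the derivative of a chart $\vartheta$ at a point of $\vartheta^{-1}(\Lambda)$, with singular values $1\ge\sigma_1\ge\dots\ge\sigma_{2n}$. Let $J$ be the matrix of $\omega$. By (3) and the bound on $\Phi_T\circ\vartheta$, we have $\|A^\top JA\|\le e^{-\rho T}$. It follows that

$$
\sigma_i\,\sigma_{2n+1-i}\le e^{-\rho T}\qquad(1\le i\le n). \tag{12}
$$

To see this, suppose $\sigma_{2n+1-i}>0$. There is a subspace of dimension $2n+1-i$ on which $JA$ multiplies lengths by at least $\sigma_{2n+1-i}$. There is also a subspace of dimension $i$ on which $A^\top$ multiplies lengths by at least $\sigma_i$. The image of the first meets the second in a nonzero vector, which gives (12).

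Round $\max\{\sigma_i,e^{-\rho T}\}$ up to the nearest integer power of $2$ and call the result $\lambda_i$. There are $O(T^{2n})$ possible vectors $\lambda$, and each satisfies $\lambda_i\le1$ and $\lambda_i\lambda_{2n+1-i}\le4e^{-\rho T}$. The product $\lambda_1\cdots\lambda_{n+k}$ contains $k$ such pairs, so it is $O(e^{-k\rho T})$. Interpolating between $n+k=j$ and $n+k=j+1$ gives

$$
\lambda_1\cdots\lambda_j\,\lambda_{j+1}^{\,d-j}=O\big(e^{-(d-n)\rho T}\big). \tag{13}
$$

The left side is the singular value function of Douady and Oesterlé (1980).

For each chart and each $\lambda$, apply (Y2) with $\varepsilon=\lambda_{j+1}\le\lambda_{n+1}\le2e^{-\rho T/2}$. The largest term of the sum in (Y2) is the one with $i=j$. Hence the number of balls, multiplied by $\varepsilon^{d+2n/r}$, is at most a constant times (13). Summing over all charts and all $\lambda$, we obtain a cover of $\Lambda$ by balls whose radii $\varepsilon_k$ satisfy

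$$
\sum_k\varepsilon_k^{\,d+2n/r}=O\big(T^{2n}e^{(\gamma-(d-n)\rho)T}\big)\longrightarrow0 .
$$

Thus $\dim_H\Lambda\le d+2n/r$. Letting $r\to\infty$ and $d\downarrow n+\mathrm{ent}(\Lambda)/\rho$ proves (11). The statement on sections follows from Eilenberg's inequality (Federer, 1969, 2.10.25): if $\Lambda$ has zero $(n+s)$-dimensional Hausdorff measure, then almost every $\Lambda(x_0)$ has zero $s$-dimensional measure.

(ii) Apply Proposition 4 with $\Pi=\{x_0\}\times\mathbb R^n$ and any $\gamma>\mathrm{ent}(\Lambda)$. On $\Pi$ the form $\alpha$ restricts to $dH$. By (3), at the points of $\vartheta^{-1}(\Lambda)$,

$$
d(H\circ\vartheta)=e^{-\rho T}(\Phi_T\circ\vartheta)^*\alpha=O(e^{-\rho T}).
$$

The norms $\|H\circ\vartheta\|_r$ are uniformly bounded. By (Y2), each chart contributes $O(e^{\rho Tn/r})$ intervals of length $e^{-\rho T}$ to a cover of the payoffs (2). Their upper box dimension is therefore at most $\gamma/\rho+n/r$, which proves the first claim. If $\mathrm{ent}(\Lambda)<\rho$, the payoffs form a null set. The second claim follows because $H(x_0,\cdot)$ is a submersion wherever $\dot x(0)=H_\psi\ne0$. □

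We will estimate entropies by the variational principle and Ruelle's (1978) inequality. Together they bound $\mathrm{ent}(\Lambda)$ by the supremum, over ergodic invariant measures, of the sum of the positive Lyapunov exponents. The same bound holds for the reversed flow. Rest points carry no entropy, and every other ergodic measure has a zero exponent in the direction of the flow.

**Corollary 1.** *If $n=1$, every regular set has Hausdorff dimension at most $1$. If $n\ge2$ and $h\in\mathcal A_0$ is smooth, the hypersurface of Proposition 5 has entropy at least $(n-1)\rho$.*

**Proof.** For $n=1$ the two exponents sum to $\rho$, so away from rest points they are $0$ and $\rho$. The reversed flow then has no positive exponent, and the entropy vanishes. Both claims now follow from (11). □

## 5. Example

Reading the planar trap in polar coordinates shows that the threshold $\rho$ in Proposition 6(ii) and the coefficient $1/\rho$ in (11) are sharp.

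**Proposition 7.** *Let $n\ge2$ and $\rho>0$, and let the dynamics be (4).*

*(i) There are a smooth $h\in\mathcal A$, a regular set $\Lambda\subset C$ and a state $x_0$ such that $\mathrm{ent}(\Lambda)=\rho$ and $\Lambda(x_0)$ has nonempty interior in $\mathbb R^n$. Moreover $\dot x(0)\neq0$ on $\Lambda(x_0)$.*

*(ii) For each integer $0\le k\le n/2$, there are a smooth $h\in\mathcal A$ and a regular set $\Lambda\subset C$ with $\mathrm{ent}(\Lambda)=k\rho$ and $\dim_H\Lambda=n+k$.*

**Proof.** By Proposition 2 it suffices to find such sets for a Tonelli function $\hat H$. Multiplying $\hat H$ and $\rho$ by the same positive constant rescales time, so we may take $\rho$ small.

First, the trap $D$ of (8) has entropy at most $\rho$. Its linearized flow is triangular. The exponent in the $y$-direction is negative by (6), and the other two sum to $\rho$. Away from rest points, those two are $0$ and $\rho$.

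(i) Write $x=\xi o$, with $\xi=|x|$ and $o$ on the unit sphere. Let $\eta$ and $\psi_o$ be the radial and angular adjoint variables. Choose a smooth function $y$ and a smooth vector field $e$ on the sphere such that, on some patch, $(y,\tilde y)\in(-1,2)\times(-2,2)^{n-2}$ are coordinates and $e=\partial/\partial y$. With $G$ and $b$ from (7), put

$$
\hat H=G(\xi,\eta,y)+b(\xi,y)\langle\psi_o,e\rangle+\frac{|\psi_o|^2}{2\xi^2}.
$$

In Cartesian coordinates this is $\frac12|\psi|^2$ plus a function affine in $\psi$, and it equals $\frac12|\psi|^2+6$ near $x=0$. So $\hat H$ is Tonelli on $\mathbb R^{2n}$. Within the patch and $\Omega_0$, a solution with $\psi_o=0$ keeps $\psi_o=0$, keeps $\tilde y$ constant, and follows (8).

Start at $x=0$ with

$$
\psi(0)=v_0\,o,\qquad\tfrac12\le v_0\le1,\qquad|y(o)-1|\le\tfrac14,\qquad\tilde y(o)\in[-1,1]^{n-2},
$$

where $o$ lies in the patch. These values form a compact set with nonempty interior. Near the origin $\dot x=\psi\ne0$ and $\dot\psi=\rho\psi$, so each solution leaves along a ray, with $\psi_o=0$.

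For $\rho=0$, the corresponding solutions of (8) have $6<E<7$. They reach $\xi=7$ and then enter $\operatorname{int}D_0$, by Step 2 of the planar construction. By compactness, the same happens within a bounded time, and within $\Omega_0$, for small $\rho>0$. They remain in the patch, since $y\in[0,5/4]$.

Let $\Lambda$ be the union of these orbits with $D\times[-1,1]^{n-2}$. It is compact and forward invariant. Its invariant measures are carried by the second set, so $\mathrm{ent}(\Lambda)\le\rho$. Proposition 6(ii) gives equality.

(ii) Take $k$ independent copies of the Hamiltonian from (i) with two states, each with its three-dimensional set $D$. For each of the remaining $n-2k$ states, add $\psi_i^2/2$ and use the segment of rest points $\{|x_i|\le1,\ \psi_i=0\}$. The product set has dimension $3k+(n-2k)=n+k$ and entropy at most $k\rho$. Equality follows from (11). □

## 6. Discussion

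The success of the adjoint bounds in Weber's example reflects the absence of entropy in a planar Hamiltonian system. With two or more states, forward simulation may find whole families of initial adjoint values that never violate the bounds. Refining the grid or lengthening the simulation does not remove them, and in Proposition 5 neither does a small change of the profit function. They must be compared through (2) or excluded by other conditions.

Our profit functions are constructed for the purpose, and we make no claim about how often the phenomenon occurs in calibrated models. It requires nonconcavity: if $H$ is concave in $x$, Arrow's sufficiency theorem makes every candidate optimal, so the payoffs cannot fill an interval. Proposition 6 assumes a smooth Hamiltonian, so in general it does not cover families along which a control constraint switches on or off. We do not know whether (11) holds for such families, or whether equality is possible when $n/2<\mathrm{ent}(\Lambda)/\rho\le n$.
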